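# A Joint Spectral Radius Threshold for Markov Models with Occasionally Observed States and an Unknown Observation Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Likelihood inference with occasionally observed states requires a model of the rule that decides when the state is seen, and it presupposes identification. We ask what can be learned if the econometrician assumes only that this rule neither anticipates nor alters future transitions. A finitely valued variable is recorded in every period, and the state only occasionally. Suppose that the transition densities are bounded above and below, that an irreducibility condition holds, and that the data in fact come from a Markovian rule with observation probabilities bounded away from zero and one. Identification is then governed by a weighted joint spectral radius $\gamma$. If $\gamma>1$, the entire nonparametric transition kernel is locally identified. If $\gamma<1$, the data are matched by every nearby kernel that gives the same forecasts of the always observed variable. Local identification is undecidable, even with finitely many states. For finitely many states and $\gamma>1$, we construct confidence sets that are valid in finite samples under every rule. Near the true kernel they shrink at rate $n^{-1/\max(2,\alpha)}$, where $n$ counts the state observations and $\alpha$ is a tail exponent for products of transition matrices. No valid confidence set shrinks faster. At $\alpha=2$, our upper bound has an extra factor $\sqrt{\log n}$.

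Keywords: occasional state observations, endogenous sampling, nonparametric identification, joint spectral radius, optimal rates

## 1 Introduction

In many dynamic models one variable is recorded continually, while another is recorded only when an agent acts. A price is seen when a purchase is made, and a patient's condition is seen when she visits a doctor. Gilch et al. (2025) show how to compute the likelihood of such data. Gilch, Reich and Wilms (2024) study the consistency and asymptotic normality of its maximizer when the gaps between observations are bounded. This approach has two premises: the rule that generates the observation dates is correctly specified, and the model is identified. It leaves open whether the estimated dynamics are determined by the data or by the assumed behavior of the agent.

Related work on estimating transition laws also restricts the rule. Hall and Rust (2021) assume that it is optimal or, more flexibly, Markovian. Duffie and Glynn (2004) specify a state-dependent sampling intensity. Barsotti et al. (2014) and Chorowski and Trabs (2016) take the dates to be independent of the state. For independent observations, Ma et al. (2024) characterize the laws that unrestricted missingness can produce, and they obtain rates under bounds on the departure from random missingness.

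Dynamics help because an agent cannot select on shocks that have not yet occurred. If nothing is recorded between observations, this can be exploited by optional stopping of the martingale $\lambda^{-t}\varphi(X_t)$, where $\varphi$ is an eigenfunction of the transition kernel. Kessler and Sørensen (1999) build estimating equations from such martingales, and Baley and Blanco (2021) use optional stopping to recover parameters from lumpy adjustments. Our subject is the setting of Gilch, Reich and Wilms, in which a second variable is observed throughout. Powers of one operator are then replaced by products of noncommuting operators, one for each value of that variable.

We obtain three results. The econometrician always allows for arbitrary dependence of the rule on the hidden history and on private information. Unless stated otherwise, we evaluate what she can learn when the true rule is Markovian, under the bounds and the irreducibility condition of Section 3.1.

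First, the threshold for local identification is a weighted joint spectral radius (Theorem 1). One pattern of the observed variable along which the state is sufficiently persistent identifies the whole kernel, including its arbitrarily fast components. Below the threshold, the data locally determine only the law of the always observed series that follows an observed state. A stronger persistence condition gives global identification, and it does not require the true rule to be Markovian (Theorem 2).

Second, no computable rank or eigenvalue condition can replace this threshold, because local identification is undecidable (Corollary 1).

Third, for finitely many states we find the optimal local rate of inference that is valid under all rules (Theorems 3 and 4). It is $n^{-1/\max(2,\alpha)}$, up to a logarithmic factor when $\alpha=2$. Here $\alpha$ is an exponent of the type introduced by Kesten (1973) for random matrix products. Our confidence set does not require knowledge of $\alpha$.

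Several tools are borrowed. Lemma 1 is a simple case of the embedding idea of Rost (1971). The subspace revealed by the always observed series goes back to Blackwell and Koopmans (1957); Hu and Shum (2012) identify dynamic models in which the observed series is sufficiently informative about the state. Lemma 2(i) follows the irreducibility argument of Feng (2009). Testing convex sets of laws is due to Le Cam (1973) and Birgé (1983), and the reduction of rates to a Hellinger modulus follows Donoho and Liu (1991). The main new estimate is the bound on that modulus in Proposition 1.

Section 2 presents the model. Section 3 treats identification, and Section 4 treats large sample properties. Cited results and the longer proofs are in the Appendix.

## 2 Markov models with an unknown observation rule

We first explain the mechanism informally in a two-state model and then introduce the general notation.

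### 2.1 A simplified model with a binary state

Let $Y_t$ be i.i.d. and always observed. Let $X_t\in\{-1,1\}$ have conditional mean $\lambda_{Y_t}X_{t-1}$, and suppose that $X_t$ is missing with probability $\rho$, independently of everything else. The econometrician does not know that the rule is so simple.

Suppose she tries transition probabilities that are wrong by $\varepsilon$. She can attribute the discrepancy to selection, by adjusting the distribution of the state on the paths that have not yet been observed. In each further period, the required adjustment is multiplied by $\lambda_{Y_t}$, while the unobserved mass available to absorb it is multiplied by $\rho$. Her explanation fails only when
$$\varepsilon\prod_{j\le t}\frac{|\lambda_{Y_j}|}{\rho}$$
becomes of order one, because she then needs negative probabilities.

For small $\varepsilon$, this can happen if $\gamma=\max_y|\lambda_y|/\rho$ exceeds one. It happens before the next observation with probability of order $\varepsilon^\alpha$, where
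$$\rho\,\mathbb E\big[(|\lambda_{Y_1}|/\rho)^\alpha\big]=1 .$$
This suggests the rate $n^{-1/\max(2,\alpha)}$.

For example, let $\rho=1/2$, and let $\lambda_{Y_t}$ equal $0.9$ with probability $0.1$ and zero otherwise. Without $Y$, the autocorrelation is $0.09<\rho$ and the model is not identified. With $Y$, it is locally identified and $\alpha\approx5.1$. Both statements are special cases of the theorems below.

### 2.2 The general model

The state $X_t$ lies in a standard Borel space $\mathcal X$, and $Y_t$ lies in a finite set $\mathcal Y$. For a filtration $(\mathcal F_t)$ to which both are adapted,
$$\Pr(Y_t=y,\ X_t\in dx'\mid\mathcal F_{t-1})=P_y(X_{t-1},dx'). \tag{1}$$
Dependence on $Y_{t-1}$ is covered by including it in $X_{t-1}$.

Fix probability measures $m_y$ on $\mathcal X$, and let $m$ be their average. The parameter space $\mathcal P$ consists of all families $Q=(Q_y)$ of nonnegative kernels such that $\sum_yQ_y$ is a Markov kernel and $Q_y$ has a bounded density with respect to $m_y$. We write $|Q-P|$ for the supremum distance between densities. For a signed kernel, $\|\cdot\|$ is the operator norm on bounded functions.

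An *observation rule* is a filtration satisfying (1), together with almost surely finite stopping times $0=T_0<T_1<\cdots$. The data are these dates, the states $X_{T_k}$, and all $Y_t$. The $k$-th *spell* consists of the initial state $X_{T_{k-1}}$, the word $Y_{T_{k-1}+1}\cdots Y_{T_k}$, and the final state $X_{T_k}$.

For a word $w=y_1\cdots y_t$, put $|w|=t$ and $P_w=P_{y_1}\cdots P_{y_t}$, with $P_\emptyset=I$. For a spell starting at $x$, define two kernels:

- $M_w(x,dx')$ is the probability that the spell has word $w$ and ends in $dx'$.
- $N_w(x,dx')$ is the probability that the spell begins with $w$, is in $dx'$ after $|w|$ periods, and has not yet ended.

By (1),
$$N_\emptyset=I,\qquad N_wP_y=M_{wy}+N_{wy},\qquad N_w1=\sum_{v\ne\emptyset}M_{wv}1. \tag{2}$$
The same relations hold conditionally on $\mathcal F_{T_{k-1}}$.

For identification we treat the *spell law* $M$ as known for every $x$. A kernel $Q\in\mathcal P$ is *compatible* if it generates $M$ under some rule. We call $P$ *locally identified* if it is an isolated point of the set of compatible kernels.

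**Lemma 1.** *Let $Q\in\mathcal P$. Suppose nonnegative kernels $M'_w,N'_w$ satisfy $N'_\emptyset=I$, $N'_wQ_y=M'_{wy}+N'_{wy}$ and $\sum_{|w|=t}N'_w1\to0$. Then there is a rule under which every spell generated by $Q$ has conditional law $M'$ given the past. In particular, $Q$ is compatible if and only if the kernels*
$$N^Q_\emptyset=I,\qquad N^Q_{wy}=N^Q_wQ_y-M_{wy}$$
*are all nonnegative.*

*Proof.* Consider a spell that started at $x$ and has produced the word $wy$. End it with probability $dM'_{wy}(x,\cdot)/d(N'_wQ_y)(x,\cdot)$, evaluated at the current state. By induction this rule produces $M'$ and $N'$, and its spells are finite.

For the last statement, necessity follows from (2). Sufficiency follows from the first part, because $\sum_{|w|=t}N^Q_w1=1-\sum_{1\le|w|\le t}M_w1\to0$. □

Write $H_y=Q_y-P_y$ and $E_w=N^Q_w-N_w$. Subtracting the two recursions gives
$$E_w=\sum_{w=vyv'}N_vH_yQ_{v'}=\sum_{w=vyv'}N^Q_vH_yP_{v'}, \tag{3}$$
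where the sums run over the positions of a letter $y$ in $w$.

## 3 Identification of the transition kernel

### 3.1 Assumptions on the data generating process

The following assumptions concern the true process only. Competing kernels and rules are not required to satisfy them. Positive constants $c,C$ may change from line to line.

**Assumption A1.** *(Density bounds)* $c\,m_y\le P_y(x,\cdot)\le C\,m_y$ for all $x,y$.

**Assumption A2.** *(Markovian rule)* Given the past and $(Y_t,X_t)$, the state is observed with probability $q(X_{t-1},Y_t,X_t)\in[c,1-c]$.

Under A2, set $K_y(x,dx')=(1-q(x,y,x'))P_y(x,dx')$. Then $N_w$ is the product $K_w$, $M_y=P_y-K_y$, and $M_{yw}=K_yM_w$ for $w\ne\emptyset$. The numbers
$$k_w=\|K_w\|=\sup_xN_w1(x)$$
are determined by $M$.

The function $P_w1$ is the probability that the next values of $Y$ form the word $w$. Let $\mathcal V$ be the closed span of all these functions in the real space $L^2(m)$. Each $P_y$ is Hilbert–Schmidt and preserves $\mathcal V$. It therefore induces a compact operator $\bar P_y$ on $L^2(m)/\mathcal V$, which describes the part of the dynamics that $Y$ does not reveal. If $Y$ is an exogenous i.i.d. covariate, $\mathcal V$ contains only the constants.

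**Assumption A3.** *(Irreducibility)* No closed subspace strictly between $\mathcal V$ and $L^2(m)$ is invariant under every $P_y$.

Let $a_w$ be the operator norm of $\bar P_w$, and define
$$\theta_w=\frac{a_w}{k_w},\qquad \gamma=\lim_{t\to\infty}\max_{|w|=t}\theta_w^{1/t}. \tag{4}$$
Under A1 and A2 the limit exists; see (7) below. The index $\gamma$ compares the memory of the state with the probability of remaining unobserved, along the most favorable path of $Y$.

### 3.2 The identification threshold

Every compatible $Q$ turns out to preserve $\mathcal V$. We define $\gamma(Q)$ by using $\bar Q_w$ in (4), with the same weights $k_w$.

**Theorem 1.** *Suppose A1 and A2 hold.*

*(i) If $\gamma>1$ and A3 holds, then $P$ is locally identified. Moreover, it is the only compatible kernel $Q$ with $\gamma(Q)>1$.*

*(ii) If $\gamma<1$, a kernel $Q\in\mathcal P$ sufficiently close to $P$ is compatible if and only if $Q_w1=P_w1$ for every word $w$.*

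*Proof.* See Appendix A.2.1. □

Part (i) allows distant compatible kernels with short memory. These disappear when observation is frequent enough. We write $r(\cdot)$ for the spectral radius.

**Theorem 2.** *Let $M$ be generated by $P\in\mathcal P$ and any rule. Then $P$ is the only compatible kernel in each of the following cases.*

*(i) $\mathcal V=L^2(m)$.*

*(ii) A3 holds, there are constants $\kappa_y>0$ with $\Pr(Y_t=y,\ X_t\text{ unobserved}\mid\mathcal F_{t-1})\le\kappa_y$, and some word $v=y_1\cdots y_j$ satisfies $r(\bar P_v)>2^j\kappa_{y_1}\cdots\kappa_{y_j}$.*

*Proof.* See Appendix A.2.2. □

**Example.** Let $Y_t$ be a fair coin and $P_y=A_y/2$. Let $A_0$ be the transition kernel of a reflected Brownian motion on $[0,1]$, with $m_y$ equal to Lebesgue measure. Its eigenfunctions are $1$ and $\varphi_j=\sqrt2\cos(\pi j\,\cdot)$, with eigenvalues $1>\lambda_1>\lambda_2>\cdots>0$. Obtain $A_1$ by adding $b f(x)f(x')$ to the density of $A_0$, where $f=\sum_{j\ge1}2^{-j}\varphi_j$ and $b$ is small. Let the state be missing completely at random with probability $\rho<\lambda_1/2$.

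If $b=0$, the covariate is irrelevant and infinitely many eigenvalues are unidentified. Indeed, if $\lambda_j<\rho$, then (3) and Lemma 1 show that a small multiple of $\varphi_j(x)\varphi_j(x')$ can be added to both densities without losing compatibility.

If $b\ne0$, then A3 holds. A closed $A_0$-invariant subspace is spanned by eigenfunctions. If it contains one $\varphi_j$ and is also $A_1$-invariant, it contains $f$ and hence every $\varphi_j$. Theorem 2(ii), with $v=0$ and $\kappa_y=\rho/2$, now identifies both kernels among all bounded densities. An arbitrarily weak covariate effect can thus restore full nonparametric identification.

With finitely many states one might hope for an algebraic criterion. No computable criterion exists.

**Corollary 1.** *No algorithm decides local identification for all finite-state models with real algebraic transition probabilities that satisfy A1–A3. This remains true if $Y_t$ is an exogenous fair coin and the state is missing completely at random with a rational probability.*

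*Proof.* See Appendix A.2.3. □

## 4 Large sample properties of inference that is valid under every rule

In this section $\mathcal X$ has $d\ge2$ elements, each of positive $m$-measure, so $\mathcal P$ is a compact polytope. The sample consists of $n$ spells, and we condition on $X_0$.

**Assumption A4.** A1–A3 hold, and either $\gamma>1$ or $\mathcal V=\mathbb R^d$.

### 4.1 The rate exponent and the Hellinger modulus

If $\gamma>1$, define for $s>0$
$$Z_t(s)=\sum_{|w|=t}k_w\theta_w^s,\qquad \Lambda(s)=\lim_{t\to\infty}\frac1t\log Z_t(s). \tag{5}$$
Lemma 2 in the Appendix shows that $\Lambda$ has a unique positive zero $\alpha$. Put $\beta=\max(2,\alpha)$. If $\mathcal V=\mathbb R^d$, put $\beta=2$.

For instance, suppose $P_y=p_yA_y$ with stochastic matrices $A_y$, and the state is missing completely at random with probability $\rho$. Then $\alpha<2$ exactly when $r(\sum_yp_y\bar A_y\otimes\bar A_y)>\rho$.

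Let $\psi(h)=h^{2/\beta}$, except that $\psi(h)=h\sqrt{\log(e+1/h)}$ when $\alpha=2$. Define
$$r_n=\psi(n^{-1/2}).$$

For $B\subset\mathcal P$, let $\mathcal H_x(B)$ be the convex hull of the laws of a spell started at $x$, over all kernels in $B$ and all rules. Write $M^x$ for the true law of such a spell, and let $h(\nu,\nu')^2=\sum(\sqrt\nu-\sqrt{\nu'})^2$.

Fix a compact set $\mathcal K\subset\mathcal P$ whose only compatible element is $P$. Under A4, a small closed ball around $P$ has this property. Under the conditions of Theorem 2, one may take $\mathcal K=\mathcal P$.

**Proposition 1.** *Under A4 there are $\eta,C>0$ with the following property. Let $Q\in\mathcal K$, let $B$ be the ball of radius $\eta|Q-P|$ around $Q$, and let $M'^x\in\mathcal H_x(B)$ for every $x$. Then*
$$|Q-P|\le C\,\psi\Big(\max_xh(M^x,M'^x)\Big).$$

*Proof.* See Appendix A.2.5. □

### 4.2 An optimal confidence set

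Fix $\tau\in(0,1/2)$. The procedure fits a Markovian rule, but uses the fit only to choose which moment inequalities to test.

**Step 1: Pilot.** Estimate $M_w$ by the empirical frequencies $\hat M_w$ of the first $\lfloor n/2\rfloor$ spells. Solve the equations $K_y\hat M_w=\hat M_{yw}$, $1\le|w|\le d$, by least squares to obtain $\hat K_y$. Let $(\tilde P,\tilde K)$ be the nearest point to $(\hat M_y+\hat K_y,\hat K_y)_y$ with $\tilde P\in\mathcal P$ and $0\le\tilde K_y\le(1-1/n)\tilde P_y$. Denote its spell law by $\tilde M$. Undefined quantities and ties are resolved by any fixed convention.

**Step 2: Cells.** For each $i,j\ge1$, partition the shell
$$\{Q\in\mathcal P:\ 2^{j-1}<\sqrt n\,|Q-\tilde P|\le2^j\}$$
into *cells of order $i$*, each of diameter at most $2^{j-i}/\sqrt n$. Use at most $C_i$ cells, where $C_i$ does not depend on $j$ or $n$.

**Step 3: Tests.** Call a function $U$ of a spell started at $x$ *admissible* for a cell $B$ if $|U|\le1/2$ and $\nu U\le0$ for all $\nu\in\mathcal H_x(B)$. Choose $x$ and an admissible $U_B$ to maximize $\tilde M^x(U-8U^2)$. The maximum exists by compactness in the product topology. Set $U_B=0$ on spells that start elsewhere. Discard a cell of order $i$ if
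$$\sum_{k>n/2}(U_B-U_B^2)(\text{spell }k)\ge\log(2^i/\tau). \tag{6}$$
Let $\mathcal C_n$ be the set of kernels that lie in no discarded cell.

**Theorem 3.**

*(i) For every $P\in\mathcal P$, every observation rule and every $n\ge2$, we have $\Pr(P\in\mathcal C_n)\ge1-\tau$.*

*(ii) Under A4, $\ \sup_{Q\in\mathcal C_n\cap\mathcal K}|Q-P|=O_p(r_n)$.*

*Proof.* See Appendix A.2.6. □

Part (i) requires no stationarity and no bound on the gaps. The next theorem shows that the rate in part (ii) is optimal, apart from the logarithm at $\alpha=2$.

**Theorem 4.** *Suppose A4 holds, and let $\delta>0$. There is $c>0$ such that, for all large $n$, some kernel $Q_n$ with $|Q_n-P|=c\,n^{-1/\beta}$ and some rule generate a law of the sample within total variation distance $\delta$ of the true law.*

*Consequently, every confidence set with the coverage property of Theorem 3(i) contains both $P$ and $Q_n$ with probability at least $1-2\tau-\delta$ under the true law.*

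*Proof.* See Appendix A.2.7. □

The proof of Theorem 3 shows that the pilot is $\sqrt n$-consistent under A4. An econometrician who is willing to assume a Markovian rule therefore obtains the usual rate. Locally, dropping that assumption leaves the rate unchanged when $\alpha<2$ and slows it to $n^{-1/\alpha}$ when $\alpha>2$.

We have not classified the critical case $\gamma=1$ or the reducible models with $\gamma>1$. We also make no claim about rates for infinite state spaces or about the cost of computing $\mathcal C_n$.

## A Appendix

### A.1 Results from the literature

For a finite set $\Sigma$ of bounded operators, let $\Sigma^t$ be the set of products of length $t$. The joint spectral radius is $\hat r(\Sigma)=\lim_t\max_{A\in\Sigma^t}\|A\|^{1/t}$. We use four results.

**(R1)** If $\Sigma$ consists of compact operators on a complex Banach space, then $\hat r(\Sigma)=\sup_t\max_{A\in\Sigma^t}r(A)^{1/t}$ (Berger and Wang, 1992, for matrices; Shulman and Turovskii, 2000).

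**(R2)** If $\Sigma$ consists of real matrices with no common nontrivial invariant subspace and $\hat r(\Sigma)\le1$, then its products are uniformly bounded (Barabanov, 1988).

**(R3)** It is undecidable whether a pair of rational matrices has $\hat r\le1$ (Blondel and Tsitsiklis, 2000).

**(R4)** Let $F(u,v)$ be concave and continuous in $u$ on a compact convex set, and convex and continuous in $v$ on a convex set. Then $\max_u\inf_vF=\inf_v\max_uF$ (Sion, 1958).

### A.2 Proofs for Sections 3 and 4

We begin with two observations. Under A1 and A2, every $K_y(x,\cdot)$ lies between two fixed positive multiples of $m_y$. Hence $K_w1\ge ck_w$ everywhere, and for some $\varrho<1$,
$$c_1k_vk_w\le k_{vw}\le k_vk_w,\qquad K_{wy}(x,\cdot)\ge c\,k_{wy}m_y,\qquad \sum_{|w|=t}k_w\le C\varrho^t. \tag{7}$$
In particular $\theta_{vw}\le C\theta_v\theta_w$, so the limit (4) exists by Fekete's lemma. Also $\|M_w\|\le Ck_w$.

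Next, let $Q$ be compatible, under any true rule. By (2), $N_w$ and $N^Q_w$ are nonnegative with equal masses. Thus $E_w1=0$. Applying the second sum in (3) to the function $1$ and using induction on the word length gives $H_yP_w1=0$ for all $y,w$. Therefore
$$\|E_w\|\le2\|N_w\|,\qquad H_y\mathcal V=0. \tag{8}$$
The second property is equivalent to $Q_w1=P_w1$ for all $w$. It implies that $Q$ preserves $\mathcal V$.

#### A.2.1 Proof of Theorem 1

**Step 1: A persistent word.** Suppose $\gamma>1$. By (7), the set $\{\bar P_w/k_w:|w|=t\}$ has joint spectral radius at least $c_1\gamma^t$, which exceeds one for large $t$. By (R1), some concatenation $v=w_1\cdots w_j$ satisfies
$$r(\bar P_v)>k_{w_1}\cdots k_{w_j}\ge k_v. \tag{9}$$
The same argument applies to any compatible $Q$ with $\gamma(Q)>1$.

**Step 2: No other compatible kernel has such a word.** Let $Q\ne P$ be compatible. Since $N_w=K_w$, the first sum in (3) gives
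$$H_yQ_w=E_{yw}-K_yE_w.$$
By (8), $\|H_yQ_w\|\le4k_w$. Define
$$\mathcal W=\{f\in L^2(m):\ H_yQ_wf(x)=0\text{ for all }x,y,w\}.$$
This subspace is closed, contains $\mathcal V$, and is invariant under each $Q_y$. On it $P_y=Q_y$, so it is also invariant under each $P_y$. Since $Q\ne P$, A3 forces $\mathcal W=\mathcal V$.

Suppose that $r(\bar Q_v)>k_v$ for some nonempty word $v$. By compactness there are $\lambda$ with $|\lambda|>k_v$ and a complex function $\varphi$, nonzero modulo $\mathcal V$, with $Q_v\varphi=\lambda\varphi$ modulo $\mathcal V$. Replacing $\varphi$ by $Q_v\varphi/\lambda$ makes it bounded. For every $j$,
$$|\lambda|^j\,|H_yQ_w\varphi|=|H_yQ_wQ_v^j\varphi|\le4k_v^j\|\varphi\|_\infty.$$
Letting $j\to\infty$ puts the real and imaginary parts of $\varphi$ in $\mathcal W=\mathcal V$, a contradiction.

Thus $r(\bar Q_v)\le k_v$ for all $v$, and Step 1 gives $\gamma(Q)\le1$. A nonzero eigenvalue of a compact operator is stable under small perturbations. Hence (9) also excludes all compatible $Q\ne P$ near $P$. This proves (i).

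**Step 3: The case $\gamma<1$.** Necessity in (ii) is (8). Conversely, let $H_y\mathcal V=0$ and $\varepsilon=|Q-P|$. Choose $t$ such that $\theta_w\le c_1/4$ for all $|w|=t$. For small $\varepsilon$, the norm of $\bar Q_w$ is at most $c_1k_w/2$ on these words. Cutting an arbitrary word into blocks of length $t$ and using (7), we find that the norm of $\bar Q_w$ is at most $C2^{-|w|/t}k_w$.

Each $H_y(x,\cdot)$ is a functional on $L^2(m)/\mathcal V$ of norm at most $C\varepsilon$. Hence $\|H_yQ_w\|\le C\varepsilon2^{-|w|/t}k_w$. By (3) and (7), $\|E_w\|\le C\varepsilon k_w$. Finally, $E_{wy}=E_wQ_y+K_wH_y$ has $m_y$-density at most $C\varepsilon k_{wy}$ in absolute value. By (7), $K_{wy}+E_{wy}\ge0$ for all words once $\varepsilon$ is small. Lemma 1 completes the proof. □

#### A.2.2 Proof of Theorem 2

Part (i) follows from (8). For (ii), let $Q$ be compatible, and let $\kappa_w$ be the product of the $\kappa_y$ along $w$. Then $\|N^Q_w\|=\|N_w\|\le\kappa_w$. Put
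$$f_t=\max_{|yw|=t}\|H_yP_w\|/\kappa_{yw}.$$
Isolating the term $v=\emptyset$ in the second sum in (3) gives $f_t\le2+\sum_{1\le s<t}f_s$. Therefore $f_t\le2^t$.

Let $v$ be the word in the statement. Take a bounded eigenvector $\varphi$ of $\bar P_v$ with eigenvalue $|\lambda|>2^{|v|}\kappa_v$. For fixed $y,w$,
$$|\lambda|^j\,|H_yP_w\varphi|=|H_yP_wP_v^j\varphi|\le C(2^{|v|}\kappa_v)^j,$$
so $H_yP_w\varphi=0$. The common null space of all $H_yP_w$ is thus closed, invariant under each $P_y$, and strictly larger than $\mathcal V$. By A3 it is $L^2(m)$, so $H=0$. □

#### A.2.3 Proof of Corollary 1

Take a pair of rational matrices. By quantifier elimination over the real algebraic numbers, we can compute a simultaneous block triangular form whose diagonal blocks are irreducible over $\mathbb R$. The joint spectral radius is the maximum of those of the diagonal blocks. By (R3), it suffices to construct, for each nonzero irreducible pair $(B_0,B_1)$, a model that is locally identified exactly when $\hat r(B_0,B_1)>1$.

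Let the matrices have size $d-1$. Let them act on the zero-sum subspace of $\mathbb R^d$, and as zero on the constants. Let $\Pi$ have all entries $1/d$, and set
$$P_y=\tfrac12(\Pi+\rho B_y),\qquad K_y=\rho P_y,$$
with a rational $\rho\in(0,1)$ so small that all entries are positive. Then A1–A3 hold, $k_w=(\rho/2)^{|w|}$, and $\gamma=\hat r(B_0,B_1)$.

If $\gamma>1$, Theorem 1 gives local identification. If $\gamma\le1$, let $Q_y=P_y-\varepsilon\rho B_y/2$. For $|w|=t$, (3) gives
$$E_w=-\varepsilon\,k_wB_w\sum_{s=0}^{t-1}\rho^s(1-\varepsilon)^{t-1-s}.$$
By (R2), $\|E_w\|\le C\varepsilon k_w$. By (7) and Lemma 1, $Q$ is compatible for all small $\varepsilon>0$. □

#### A.2.4 Estimates for matrix products

From now on $\mathcal X$ is finite. Let
$$\mathcal O=\{u:\ uP_w1=0\text{ for all }w\}$$
be the space of row vectors that annihilate $\mathcal V$, with the Euclidean norm. It is invariant under each $P_y$. By A3, it has no nontrivial common invariant subspace. Up to fixed factors, $a_w$ is the norm of $u\mapsto uP_w$ on $\mathcal O$, and we use this version of $a_w$ below. Let $\mu$ be the finite measure on words with weights $k_w$.

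**Lemma 2.** *Suppose A1–A3 hold and $\gamma>1$. Put $Z_t(s,u)=\sum_{|w|=t}k_w^{1-s}|uP_w|^s$.*

*(i) For each $s>0$, both $Z_t(s)$ and $Z_t(s,u)$ lie between $ce^{t\Lambda(s)}$ and $Ce^{t\Lambda(s)}$, uniformly in $t$ and in unit vectors $u\in\mathcal O$. The function $\Lambda$ has a unique positive zero $\alpha$, and it is positive beyond $\alpha$.*

*(ii) $\mu(\theta>\ell)\le C\ell^{-\alpha}$ for all $\ell>0$.*

*(iii) Let $f\ge0$ be a function of words, and let $F_w$ be the sum of $f$ over the prefixes of $w$, or over its suffixes. If $\mu(f>\ell)\le C\ell^{-p}$ for all $\ell>0$, the same holds for $F$ with another constant. If $f\in L^2(\mu)$, then $F\in L^2(\mu)$.*

*Proof.* (i) For a unit vector $u\in\mathcal O$, the vectors $uP_v$ with $|v|<d$ span $\mathcal O$. So $\max_{|v|<d}|uP_vA|$ is positive for every linear map $A$ on $\mathcal O$ of norm one. By compactness it is bounded below, which gives
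$$a_w\le C\max_{|v|<d}|uP_{vw}|.$$
With (7), it follows that
$$Z_t(s,u)\le Z_t(s)\le C\sum_{j<d}Z_{t+j}(s,u)\le CZ_t(s,u).$$
Apply this to the direction of $u_wP_w$, where the unit vector $u_w$ attains the norm $a_w$. We obtain
$$\sum_{|v|=t}k_{wv}\theta_{wv}^s\ge c\,k_w\theta_w^s\,Z_t(s). \tag{10}$$
Together with submultiplicativity, this shows $cZ_tZ_{t'}\le Z_{t+t'}\le CZ_tZ_{t'}$. Fekete's lemma, applied in both directions, gives the limit (5) and the stated bounds.

The function $\Lambda$ is convex. Since $k_w\ge c^{|w|}$, (7) gives
$$\log c+s\log\gamma\le\Lambda(s)\le\log\varrho+s\log\gamma.$$
Thus $\Lambda$ is negative near zero and tends to infinity, which proves the claim about $\alpha$.

(ii) Let $\mathcal A$ be the set of words with $\theta_w>\ell$ that have no shorter prefix with this property. Distinct words in $\mathcal A$ have disjoint sets of extensions. Since $Z_t(\alpha)$ is bounded above and below, (10) gives, for every $L$,
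$$\sum_{w\in\mathcal A,\,|w|\le L}k_w\theta_w^\alpha\le CZ_L(\alpha)\le C.$$
Hence $\mu(\mathcal A)\le C\ell^{-\alpha}$. By (7), all extensions of $w$ together have mass at most $Ck_w$.

(iii) Let $f^{(j)}_w$ be the value of $f$ after the last (or first) $j$ letters of $w$ are deleted, and zero if $|w|<j$. Then $F=\sum_{j\ge0}f^{(j)}$, and (7) gives $\mu(f^{(j)}>\ell)\le C\varrho^j\mu(f>\ell)$. A union bound with thresholds $\ell/(2(j+1)^2)$ proves the first claim. Minkowski's inequality proves the second. □

#### A.2.5 Proof of Proposition 1

Suppose the proposition fails. Then there is a sequence of instances $(Q,\eta,M')$, with $\varepsilon=|Q-P|>0$, and of positive numbers $h\ge\max_xh(M^x,M'^x)$, such that
$$\eta\to0,\qquad\psi(h)/\varepsilon\to0.$$
In particular $h\to0$. We suppress the sequence index; no constant below depends on it.

**Step 1: Localization.** Each row of $M'$ is a mixture of spell laws. Mix the corresponding kernels $N$ with the same weights to obtain $N'\ge0$. By (2),
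$$N'_{wz}=N'_wQ_z+R_{wz}-M'_{wz},\qquad \|R_{wz}\|\le C\eta\varepsilon\|N'_w\|,\qquad N'_w1=\sum_{v\ne\emptyset}M'_{wv}1. \tag{11}$$
If $Q\to Q^*$ along a subsequence, then $N'_w\to N^{Q^*}_w$ for every $w$. By Lemma 1, $Q^*$ is a compatible element of $\mathcal K$, so $Q^*=P$. Hence $\varepsilon\to0$ and $N'_w\to K_w$ for every $w$.

**Step 2: A nearly homogeneous recursion.** Put $\delta_w=M'_w-M_w$. Fix a letter $y$ and a state $x$. Let $D_w$ be row $x$ of $N'_{yw}-K_yN'_w$. Then $D_w\to0$ for every $w$, and
$$D_\emptyset=(H_y+R_y-\delta_y)(x,\cdot). \tag{12}$$
Since $M_{yw}=K_yM_w$ for $w\ne\emptyset$, (11) gives
$$D_{wz}-D_wP_z=D_wH_z+\big(R_{ywz}-K_yR_{wz}-\delta_{ywz}+K_y\delta_{wz}\big)(x,\cdot). \tag{13}$$
Define
$$\zeta_w=\sum_{v\ne\emptyset}\big(\|\delta_{wv}\|+\|\delta_{ywv}\|\big),\qquad \chi_w=\eta k_w+\min\Big(k_w,\ \max_{|v|\le d}|D_{wv}|\Big).$$
Note that $\chi_w\le2k_w$ and $\chi_w\to0$ for every $w$. The mass identity in (11) gives
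$$|D_w1|\le\zeta_w,\qquad \|N'_w\|+\|N'_{yw}\|+|D_w|\le C(k_w+\zeta_w).$$
Both $k_w$ and $\zeta_w$ decrease when $w$ is extended. Hence, for $|v|<d$, the right side of (13) with $wv$ in place of $w$ has norm at most $C(\zeta_w+\varepsilon\chi_w)$. Iterating (13) and using the bound on $D_{wv}1$ gives
$$|D_wP_v1|\le C(\zeta_w+\varepsilon\chi_w),\qquad|v|<d.$$

The vectors $P_v1$ with $|v|<d$ span $\mathcal V$. Therefore the orthogonal projection $o_w$ of $D_w$ on $\mathcal O$ satisfies
$$|D_w-o_w|\le C(\zeta_w+\varepsilon\chi_w),\qquad|o_{wz}-o_wP_z|\le C(\zeta_w+\varepsilon\chi_w). \tag{14}$$
For the second bound, project (13) and use $o_wP_z\in\mathcal O$.

Since $\zeta_\emptyset\le Ch$, it remains to prove
$$|o_\emptyset|\le C\psi(h)+o(\varepsilon). \tag{15}$$
Indeed, (12), (14) and (15), taken over all $x,y$, give $\varepsilon\le C\psi(h)+o(\varepsilon)$, a contradiction. If $\mathcal O=\{0\}$, (15) is trivial. We may therefore assume $\gamma>1$ and $o_\emptyset\ne0$.

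**Step 3: Test vectors.** Let $u=o_\emptyset/|o_\emptyset|$ and fix $L\ge1$. For $|w|=L$, define the column vector
$$g_w=\frac{k_w^{1-\beta}\,|uP_w|^{\beta-2}\,(uP_w)^\top}{Z_L(\beta,u)}.$$
For shorter words, put $g_w=\sum_zP_zg_{wz}$. Then $ug_\emptyset=1$. For $o\in\mathcal O$, (7) and Lemma 2(i) give
$$|og_w|\le\frac{|o|}{Z_L(\beta,u)}\sum_{|v|=L-|w|}a_v\Big(\frac{a_wa_v}{k_{wv}}\Big)^{\beta-1}\le C|o|\,\omega_w,\qquad \omega_w:=\theta_w^{\beta-1}e^{-|w|\Lambda(\beta)}. \tag{16}$$
The constant does not depend on $L$. Also $\omega_\emptyset=1$ and $\omega_{wz}\le C\omega_w$.

Let $\Omega_w$ be the sum of $\omega$ over the prefixes of $w$, and let $\beta'=\beta/(\beta-1)$. We claim that
$$\mu(\Omega>\ell)\le C\ell^{-\beta'},\qquad\text{and}\qquad\Omega\in L^2(\mu)\ \text{ if }\alpha<2. \tag{17}$$
If $\alpha\ge2$, then $\omega=\theta^{\alpha-1}$, and Lemma 2(ii) and (iii) apply. If $\alpha<2$, then $\Lambda(2)>0$ and $\sum_{|w|=t}k_w\omega_w^2\le Ce^{-t\Lambda(2)}$, so Lemma 2(iii) and Markov's inequality apply. In both cases $\sum_wk_w\omega_w<\infty$.

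**Step 4: Stopping.** Put $\ell=h^{-2/\beta'}$, which eventually exceeds one. Consider the tree
$$\mathcal T=\{w:\ |w|<L,\ \Omega_w\le\ell\}.$$
Let $\partial\mathcal T$ consist of the words $wz\notin\mathcal T$ with $w\in\mathcal T$. On $\partial\mathcal T$ we have $\Omega\le C\ell$. Telescoping $o_wg_w=\sum_zo_wP_zg_{wz}$ over the tree gives
$$|o_\emptyset|=\sum_{w\in\partial\mathcal T}o_wg_w-\sum_{w\in\mathcal T}\sum_z(o_{wz}-o_wP_z)g_{wz}.$$
By (14), (16) and $|o_w|\le C(k_w+\zeta_w)$,
$$|o_\emptyset|\le C\varepsilon\sum_w\omega_w\chi_w+C\sum_{w\in\partial\mathcal T}\omega_wk_w+C\sum_{w\in\mathcal T\cup\partial\mathcal T}\omega_w\zeta_w. \tag{18}$$

The first term is $o(\varepsilon)$ by dominated convergence, and it does not depend on $L$.

The second term is at most $C\ell\,\mu(\Omega>\ell)+C\sum_{|w|=L}k_w\omega_w$. As $L\to\infty$, its upper limit is at most $C\ell^{1-\beta'}=Ch^{2/\beta}$.

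In the third term, the quantity $\|\delta_v\|+\|\delta_{yv}\|$ has total weight at most $C\min(\Omega_v,\ell)$. For nonnegative numbers $p,p'$,
$$|p'-p|\le2\sqrt p\,|\sqrt{p'}-\sqrt p|+(\sqrt{p'}-\sqrt p)^2.$$
The entries of $M_v$ and $M_{yv}$ are at most $Ck_v$. By the Cauchy–Schwarz inequality, the third term is therefore at most
$$Ch\Big(\int\min(\Omega,\ell)^2\,d\mu\Big)^{1/2}+C\ell h^2.$$
By (17), the integral is $O(1)$ if $\alpha<2$, $O(\log\ell)$ if $\alpha=2$, and $O(\ell^{2-\beta'})$ if $\alpha>2$. In each case the expression is at most $C\psi(h)$. Letting $L\to\infty$ in (18) proves (15). □

#### A.2.6 Proof of Theorem 3

**Step 1: Coverage.** Condition on the first half of the sample. For each $i$, the true kernel lies in at most one cell $B$ of order $i$. Given the past, the law of a spell started at $x$ belongs to $\mathcal H_x(B)$, by (2) and Lemma 1. Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$, the exponential of the sum in (6) has expectation at most one. By Markov's inequality, $B$ is discarded with probability at most $\tau2^{-i}$. Summing over $i$ proves (i).

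**Step 2: The pilot.** Assume A4. Let $\mathcal S$ be the span of the columns of all $M_w$. Since $M_{yw}=K_yM_w$, it is spanned by the words with $1\le|w|\le d$. It is invariant under $P_y=K_y+M_y$, and it contains $1=\sum_wM_w1$. By A3, it equals $\mathcal V$ or $\mathbb R^d$.

If $\mathcal S=\mathcal V\ne\mathbb R^d$, then $uP_w=uK_w$ for all $u\in\mathcal O$. This gives $\gamma\le1$, contrary to A4. Hence $\mathcal S=\mathbb R^d$, and the population least squares problem has full rank.

Every spell ends in any given state with probability bounded below. So, with probability tending to one, every state starts at least $cn$ spells in each half of the sample. The spells from a given state are i.i.d. It follows that $(\tilde P,\tilde K)-(P,K)=O_p(n^{-1/2})$.

The positive one-step probabilities are bounded below, and spells have finite mean length. By the chain rule, the Kullback–Leibler divergence between $M^x$ and $\tilde M^x$ is $O_p(1/n)$. Thus
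$$e_n:=\max_xh(M^x,\tilde M^x)=O_p(n^{-1/2}).$$

**Step 3: A good moment inequality exists.** Write $\nu=M^x$, and suppose that $h(\nu,\nu')\ge h_B$ for all $\nu'\in\mathcal H_x(B)$. For a given $\nu'$, the function $V=(\nu-\nu')/(160(\nu+\nu'))$ satisfies
$$(\nu-\nu')V-80\,\nu V^2\ge\frac1{320}\sum\frac{(\nu-\nu')^2}{\nu+\nu'}\ge\frac{h_B^2}{320}.$$
Apply (R4) on the cube $\{|V|\le1/160\}$ with the product topology. It gives a single $V$ for which the left side is at least $h_B^2/320$ for all $\nu'$.

The function $U=V-\sup_{\nu'}\nu'V$ is admissible. It satisfies $|U|\le1/80$ and $\nu U\ge80\,\nu V^2+h_B^2/320$. Hence $\nu U^2\le\nu V^2+(\nu U)^2\le\nu U/40$, and
$$\nu(U-20U^2)\ge h_B^2/640.$$

Let $\tilde\nu=\tilde M^x$. For any $|U|\le1/2$, the $L^2(\nu)$ and $L^2(\tilde\nu)$ norms of $U$ differ by at most $e_n/2$. Moreover, $|\nu U-\tilde\nu U|$ is at most $e_n$ times the sum of these norms. Therefore
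$$\tilde\nu(U-8U^2)\ge\nu(U-20U^2)-6e_n^2,\qquad \nu(U-3U^2)\ge\tilde\nu(U-8U^2)-3e_n^2.$$
These inequalities hold for every initial state. So the selected state $x$ and function $U_B$ satisfy
$$G_B:=M^x(U_B-3U_B^2)\ge h_B^2/640-9e_n^2. \tag{19}$$

**Step 4: Distant cells are discarded.** Condition on a first half with $|\tilde P-P|+e_n\le A/\sqrt n$. By Step 2, this event has probability close to one for large $A$ and $n$. Fix an order $i$ with $2^{2-i}\le\eta$, where $\eta$ is from Proposition 1.

Let $R$ be large relative to $A$, and let $Q\in\mathcal K$ satisfy $\varepsilon=|Q-P|\ge Rr_n$. Then $\varepsilon/2\le|Q-\tilde P|\le2\varepsilon$. The cell $B$ of order $i$ that contains $Q$ has diameter at most $\eta\varepsilon$.

In Proposition 1, the laws $M'^x$ can be chosen separately for each $x$. Hence, for some $x$, the Hellinger distance $h_B$ from $M^x$ to $\mathcal H_x(B)$ satisfies $\varepsilon\le C\psi(h_B)$. The function $\psi$ increases and $\psi(h)/h$ does not, so $\sqrt n\,h_B\ge c\,\varepsilon/r_n$. By (19), $nG_B\ge c(\varepsilon/r_n)^2$ for large $R$.

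For $|u|\le1/2$ we have $e^{-u+u^2}\le1-u+3u^2$. Let $S_B$ be the sum in (6), and let $n_x$ count the second-half spells that start at the selected state. Successive conditioning gives
$$\mathbb E\exp(-S_B+n_xG_B)\le1.$$
Thus the probability that $B$ is retained while all counts are at least $cn$ is at most
$$\frac{2^i}{\tau}\exp\big(-c(\varepsilon/r_n)^2\big).$$
Each shell has at most $C_i$ cells of order $i$. The sum of these bounds over all relevant cells is at most $C\sum_{j\ge0}\exp(-c4^jR^2)$, which tends to zero as $R\to\infty$. This proves (ii). □

#### A.2.7 Proof of Theorem 4

Suppose first that $\beta=2$. Take any $Q\in\mathcal P$ with $|Q-P|=\varepsilon$, and keep the observation probabilities $q$. By the chain rule, the Kullback–Leibler divergence between the laws of $n$ spells is at most $Cn\varepsilon^2$ for small $\varepsilon$. Pinsker's inequality gives the claim with $\varepsilon=cn^{-1/2}$.

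Now let $\beta=\alpha>2$. Let $\pi$ be the orthogonal projection matrix onto $\mathcal O$, and put
$$Q_y=P_y-\varepsilon\,\pi P_y.$$
Since $\pi1=0$, A1 gives $Q\in\mathcal P$ for small $\varepsilon$. Since $\gamma>0$, the distance $|Q-P|$ is a fixed positive multiple of $\varepsilon$. For $u\in\mathcal O$ we have $uQ_y=(1-\varepsilon)uP_y$. Hence (3) becomes
$$E_w=-\varepsilon\sum_{w=v'v,\ v\ne\emptyset}(1-\varepsilon)^{|v|-1}K_{v'}\,\pi P_v.$$

Let $\Theta_w$ be the sum of $\theta$ over the suffixes of $w$. Then $E_w1=0$ and $\|E_w\|\le C\varepsilon k_w\Theta_w$. If $w$ ends in $y$, the rows of $E_w$ are supported on the support of $m_y$. By (7), there is $c_2>0$ such that $N^Q_w\ge0$ whenever $\Theta_w\le c_2/\varepsilon$.

Let $\mathcal A$ be the set of words with $\Theta_w>c_2/\varepsilon$ that have no shorter prefix with this property. By Lemma 2(ii) and (iii), $\mu(\mathcal A)\le C\varepsilon^\alpha$. Define $M'$ and $N'$ as follows:

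- If $w$ has no prefix in $\mathcal A$, set $M'_w=M_w$ and $N'_w=N^Q_w$.
- If $wy\in\mathcal A$, set $M'_{wy}=N'_wQ_y$ and $N'_{wy}=0$.
- On proper extensions of words in $\mathcal A$, set both to zero.

These kernels satisfy the conditions of Lemma 1, so $Q$ generates $M'$ under some rule. From every initial state, $M'$ and $M$ agree except on spells with a prefix in $\mathcal A$. Such spells have $M$-probability at most $C\mu(\mathcal A)\le C\varepsilon^\alpha$.

Coupling spell by spell, the laws of the two samples are within $Cn\varepsilon^\alpha$ in total variation. This is at most $\delta$ when $\varepsilon$ is a small enough multiple of $n^{-1/\alpha}$.

Finally, under the true law a valid confidence set misses $P$ with probability at most $\tau$, and it misses $Q_n$ with probability at most $\tau+\delta$. □
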